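# Subquadratic Robust Sparse Mean Estimation from $\tilde O(k^2)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust sparse mean estimation asks for the $k$-sparse mean of an $N$-dimensional Gaussian when an $\varepsilon$-fraction of the samples is adversarial. Polynomial-time estimators use $\tilde O(k^2/\varepsilon^2)$ samples, and this dependence on $k$ is believed to be optimal. However, they form the sample covariance matrix and take time $N^2\,\mathrm{poly}(k,\log N,1/\varepsilon)$. The known subquadratic estimators need polynomially more samples, and it was open whether this loss is necessary. We show that it is unnecessary for every sparsity $k=N^\kappa$ with $0<\kappa<0.478$. Our estimator thresholds the covariance into a graph and inspects only random sparsifications of that graph, drawn afresh at every step. It attains error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ from $\tilde O(k^2/\varepsilon^2)$ samples. For constant $\varepsilon$, it runs in time $\tilde O(N^2+k^3N)$ with schoolbook matrix multiplication. With fast multiplication, it runs in time $\tilde O(N^2/k^2)$ for $k\le N^{0.07}$ and in time $k^{2.09}N^{1+o(1)}$ for $k\ge N^{1/3}$. The latter is within a factor $k^{0.09}N^{o(1)}$ of the input size.

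## I. Introduction

The covariance matrix is the main tool for detecting outliers in high dimensions. A small fraction of the samples cannot move the mean far in some direction without inflating the variance in that direction, and robust estimators use this to find and remove them [2]. When the mean is $k$-sparse, only sparse directions matter. This reduces the sample size from order $N$ to $\tilde O(k^2)$ [3], [4], and there is strong evidence that efficient algorithms cannot do with substantially fewer samples [5], [6].

These estimators are nevertheless slow. Their input has $\tilde O(k^2N)$ entries, whereas the covariance has $N^2$ entries and must be updated after each removal of outliers. Whether nearly linear time is possible is a recurring question [7, Question 1.3]. Pensia [7] gave the first subquadratic algorithm. For an integer $q$, it takes time $N^{1.62+3/q}\,\mathrm{poly}(\log N,(k/\varepsilon)^q)$ and uses about $(k/\varepsilon)^{2q}\log N$ samples. It therefore needs at least $k^{16}$ samples to be subquadratic, and closing the gap to $k^2$ was left open. Iakovidis and Pensia [8] recently extended subquadratic estimation to broader distributions, again with an increased sample size and with a factor $k^{O(\log k)}$ in the time.

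We treat the covariance as a graph to be sparsified, as Cavallo, Gao and Isufi do for covariance neural networks [1]. They threshold it when it is sparse. When it is dense, they keep each edge with a probability that grows with its magnitude, and they use an independent realization at each step of the computation. We use similar ingredients to avoid computing most of the covariance.

*When the thresholded graph is sparse*, weak correlations affect the mean only if they occur in large groups. It then suffices to inspect each correlation with probability proportional to its squared magnitude. *When the graph is generic*, the excess edges are due to outliers, and a sparsified realization exposes some of them at a cost proportional to their number. Our contributions are the following.

**(C1) Subquadratic time without extra samples.** We give the first truly subquadratic estimator that uses $\tilde O(k^2/\varepsilon^2)$ samples for polynomially large $k$. It covers every $k=N^\kappa$ with $0<\kappa<0.478$. At $\kappa=1/2$, the input itself has quadratic size.

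**(C2) A sampled certificate.** We identify a degree condition under which $\tilde O(k^2)$ nodes meet every harmful part of the covariance graph, and we find such nodes without listing the edges.

**(C3) An amortized filter.** We enforce this condition by outlier removal. The expected cost of all rounds together has, up to logarithms, the same bound as one run of the certificate.

Section II fixes the setting and states the main theorem. Sections III and IV treat sparse and generic covariance graphs, respectively. Section V discusses earlier work. Proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. Arithmetic operations and random draws have unit cost.

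### A. Robust Sparse Mean Estimation

Let $\mu\in\mathbb R^N$ have at most $k$ nonzero entries. A *clean sample* of $t$ points is drawn from $\mathcal N(\mu,I)$. An adversary inspects it and replaces at most $\varepsilon t$ points by arbitrary *outliers*. The other points are *inliers*. The algorithm receives the result $x_1,\dots,x_t$, together with $k$ and $\varepsilon$.

We round $k$ up to a power of two. Let $L$ be the least power of two exceeding $C_0\log(N/\varepsilon)$, where $C_0$ is a large absolute constant, and set
$$t=\lceil k^2L^{28}/\varepsilon^2\rceil,\qquad K=kL^{17},\qquad \lambda=\varepsilon/L^2,\qquad \ell=1+\log_2k\le L/1600 .$$
We have not optimized the powers of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L)}$. For large $C_0$, this allows union bounds over any fixed polynomial in $Nt$.

### B. Stability and Dense Estimation

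**Definition 1 (Stability).** A finite set of points is $(\eta,\delta)$-stable with respect to $\mu$ if the following holds for every subset containing at least a $(1-\eta)$-fraction of them. Its mean is within $\delta$ of $\mu$, and its second moment about $\mu$ is within $\delta^2/\eta$ of $I$ in spectral norm.

We use two known results, valid for sufficiently small $\eta$ and $\varepsilon$.

**Fact 1 ([2], [9]).** A sample of $\Omega((m+\log(1/\beta))/\eta^2)$ points from $\mathcal N(\mu,I_m)$ is $(\eta,O(\eta\sqrt{\log(1/\eta)}))$-stable with probability at least $1-\beta$.

**Fact 2 ([10], building on [11]).** There is a constant $C\ge2$ with the following property. Given an $\varepsilon$-corruption of a $(C\varepsilon,\delta)$-stable set of $t$ points in $\mathbb R^m$, with $\delta\ge\varepsilon$, one can estimate $\mu$ to error $O(\delta)$ with probability $0.99$ in time $tm\,\mathrm{polylog}(tm/\varepsilon)$.

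From now on, $\delta=C_1\varepsilon\sqrt{\log(1/\varepsilon)}$ for a large constant $C_1$, and $Z_s=x_sx_s^\top-I$.

**Lemma 1.** W.o.p., the clean sample has the following properties, simultaneously for all coordinate sets $U$ with $\|\mu_U\|\le1$.

- **(R1)** We have $x_{si}^2\le L$ for all $s$ and all $i\in U$. The entries of $\frac1t\sum_sZ_s-\mu\mu^\top$ on $U\times U$ are at most $L/\sqrt t$ in magnitude.
- **(R2)** For every integer $M\ge1$, every matrix $W$ supported on $U\times U$ with $\|W\|_\infty\le1$ and $\|W\|_1\le M$, and every set $S$ of points,
$$\sum_{s\in S}|\langle W,Z_s\rangle|\le \tfrac L2\sqrt M\,(|S|+M).$$
- **(R3)** The restriction to any set of at most $k^2L^{19}$ coordinates is $(C\varepsilon,\delta)$-stable.

### C. Covariance Graphs

The core of the algorithm works under a promise, which Section IV-B removes.

**Standing assumption.** The clean sample satisfies (R1)–(R3). The data are restricted to a set $U$ of at least $k^2$ coordinates with $\|\mu_U\|^2\le\varepsilon$. We relabel $U$ as $\{1,\dots,N\}$ and keep $L$ and $t$ unchanged.

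We first delete every point with $\|x_s\|_\infty^2>L$. By (R1) these are outliers, and the remaining points satisfy $\|Z_s\|_\infty\le L$. A subset $A$ of the remaining points is *admissible* if it omits at least as many outliers as inliers. It then contains at least $(1-2\varepsilon)t$ inliers. Put
$$E=\frac1t\sum_{s\in A}Z_s,\qquad m=\frac1t\sum_{s\in A}x_s .$$

**Definition 2 (Thresholded covariance graphs).** For $D\in\{1,2,4,\dots,k\}$, the graph $G_D$ joins $i$ and $j$ if $|E_{ij}|\ge\lambda/D$. Loops are allowed, and $\deg_D(i)$ is the number of neighbors of $i$. A *class* is a pair $(D,h)$ with $h\in\{1,2,4,\dots,8D\}$. Its degree threshold is $\Delta=D^2/h$, and its set of *heavy nodes* is
$$H(D,h)=\{i:\deg_D(i)\ge\Delta\}.$$

### D. Contributions

Let $\mathrm{MM}(a,b,c)$ bound the cost of a matrix product with dimensions $\lceil a\rceil,\lceil b\rceil,\lceil c\rceil$ in any order. Define
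$$\mathcal T=\max_{\substack{1/k\le\xi\le1\\ 1\le h\le k}}\ \frac1\xi\Big[\mathrm{MM}\Big(\frac{\xi N}{h},\,k^2,\,\frac{Nh}{k^2}\Big)+\mathrm{MM}\big(\xi k,\,k^2,\,\xi N\big)\Big].\tag{1}$$

**Theorem 1.** Let $k\le\sqrt N$, and let $\varepsilon$ be below a small absolute constant. There is a randomized algorithm that takes an $\varepsilon$-corrupted sample of size $t=\tilde O(k^2/\varepsilon^2)$, runs in time $\tilde O(\mathcal T/\varepsilon^2)$, and with probability at least $0.9$ returns $\hat\mu$ with
$$\|\hat\mu-\mu\|=O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big).$$
The quantity $\mathcal T$ obeys the following bounds.

1. With schoolbook multiplication, $\mathcal T=O(N^2+k^3N)$.
2. With fast multiplication and $k\le N^{0.07}$, $\mathcal T=\tilde O(N^2/k^2)$.
3. With fast multiplication and $k=N^\kappa$, $\mathcal T\le N^{e(\kappa)+o(1)}$, where $e(\kappa)$ is bounded in Table I. In particular, $e(\kappa)<2$ for $0<\kappa<0.478$.

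**Table I.** Exponent of the running time. The exponent of the input size is $1+2\kappa$.

| Range of $\kappa$ | $(0,\,0.11]$ | $[0.11,\,1/4]$ | $[1/4,\,1/3]$ | $[1/3,\,1/2]$ |
|---|---|---|---|---|
| Bound on $e(\kappa)$ | $2-2\kappa$ | $2-1.25\kappa$ | $1.70$ | $1+2.09\kappa$ |

## III. Sparse Covariance Graph

We first treat an admissible set whose graphs have few heavy nodes. The aim is to find a small set of coordinates that carries nearly all of $\mu$, so that Fact 2 can finish the estimation.

### A. Degree Testing with Random Probes

Sampling about $N/\Delta$ columns reveals whether a node has degree $\Delta$. This is too expensive when $\Delta$ is small. In that case, however, the edges are strong, and many columns can be summed before they are examined.

**Definition 3 (Degree test).** Let $g=\max\{1,\lfloor k^2/(D^2L)\rfloor\}$. A *probe* is $u=\sum_{a=1}^g\sigma_ae_{j_a}$, with independent uniform signs $\sigma_a$ and indices $j_a$. It *hits* node $i$ if $|(Eu)_i|\ge\lambda/D$. Denote the probability of a hit by $\varphi_D(i)$, and put
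$$p=\frac{g\Delta}{4N},\qquad V(D,h)=\{i:\varphi_D(i)\ge p\}.$$
The test for the class $(D,h)$ draws $\lceil L/p\rceil$ independent probes. A node *passes* if it is hit at least $L/2$ times.

We use the same formula for $V(D,h)$ when $h>8D$. The probes determine the set $P$ of all passing nodes, but the algorithm evaluates the test only on a sample of nodes.

**Lemma 2.** For every class $(D,h)$, w.o.p.,
$$H(D,h)\subseteq V(D,h)\subseteq P\subseteq V(D,8h).$$
Let $D'=\min\{k,LD\}$. Every $i\in V(D,8h)$ either has $\deg_{D'}(i)\ge\Delta/100$, or lies in $H(D'',Lh)$ for some class $(D'',Lh)$ with $D''>D'$.

Thus a node can pass for two reasons. It has many edges of roughly the tested magnitude, or it is heavy at a much weaker magnitude.

**Computational complexity.** The test uses $\tilde O(Nh/k^2)$ probes, with $\tilde O(N/D)$ nonzero entries in total. Evaluating it on $a$ nodes costs
$$\tilde O\big(tN/D+\mathrm{MM}(a,t,Nh/k^2)\big).\tag{2}$$
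The first term projects the data on the probes. The second correlates the projections with the $a$ nodes.

### B. Covering the Dense Parts

**Definition 4 (Tame set).** An admissible set is *tame* if $|H(D,h)|\le Kh$ and $|V(D,h)|\le L^2Kh$ for every class $(D,h)$.

Testing every node in every class would exceed our budget, even for a tame set. We instead locate a few heavy nodes and explore their neighborhoods.

**Definition 5 (Cover procedure).** Start with $T=\emptyset$. For each $D$ and each $h\in\{1,2,4,\dots,D\}$, do the following.

1. Sample each node independently with probability $\min\{1,L/h\}$ and test the sample for the class $(D,h)$. Compute the full rows of $E$ for the nodes that pass. Those that lie in $H(D,h)$ are the *seeds*.
2. If $h=1$, add the seeds to $T$.
3. If $h>1$, let $Y$ be the union of the $G_D$-neighborhoods of the seeds outside $H(D,1)$. Sample each node of $Y$ independently with probability $\pi=\min\{1,L/\Delta\}$ and compute the rows of the sampled nodes. Add to $T$ every node that is adjacent in $G_D$ to at least $\pi\Delta/2$ of them.

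Finally, add the $k$ nodes outside $T$ with the largest $|m_i|$, or all of them if fewer than $k$ remain.

**Theorem 2.** Suppose that $A$ is tame. W.o.p., the cover procedure runs in time $\tilde O(\mathcal T/\varepsilon^2)$ and returns a set $T$ with
$$|T|\le9kK,\qquad \|\mu_{T^c}\|\le C_2\delta,$$
where $C_2$ is an absolute constant.

*Sampling probabilities.* Step 1 inspects rows at rate about $1/h$ and columns at rate about $h/D^2$. A correlation of magnitude $\lambda/D$ is therefore inspected with probability about $1/D^2$. This resembles the magnitude-dependent rule of [1]. For the weakest edges it saves a factor $k^2$, which offsets the $\tilde O(k^2)$ samples needed to resolve them.

*Comparison with the Frobenius certificate.* The estimator of [4] certifies that the $k^2$ largest entries of $E$ have small Euclidean norm. These entries can be scattered anywhere, so sampling would miss them. Theorem 2 tolerates scattered entries, because only dense subgraphs can produce a large quadratic form.

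## IV. Generic Covariance Graph

Outliers can make every node heavy. We now remove points until the set is tame. The difficulty is that a removal step may eliminate only about a $1/k$ fraction of the outliers, and each step changes the graph. Paying the cost of Theorem 2 at every step would lose a factor $k$.

### A. Filtering with Stochastic Sparsification

If few outliers create many edges, each of them must be strongly aligned with those edges. A very sparse realization of the graph then suffices to expose them. Each round guesses the fraction $\xi$ of the outliers that is responsible and sparsifies accordingly.

**Definition 6 (Sparsified filtering round).** Choose a level $D$ uniformly, and then a class $(D,h)$ uniformly. Choose a uniform power of two $\xi\in[1/(DL^9),1]$, and set
$$r=\xi DL^{17},\qquad q=\min\{1,\xi L^{10}\},\qquad q_0=\min\{1,L/D\},\qquad M=18rqD .$$
Choose a uniform power of two $\gamma\in[1/N,\,r/(Kh)]$, and stop if there is none. With probability $\xi_0/\xi$, where $\xi_0=1/(kL^9)$, carry out the following steps. Otherwise do nothing.

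1. Draw fresh probes for $(D,h)$. Draw independent node sets $R,Q,Q_0$ by including each node independently with probability $\gamma,q,q_0$, respectively. Run the test on $R$ to obtain $R\cap P$.
2. Let $D'=\min\{k,LD\}$, and let $c_i$ count the $G_{D'}$-neighbors of $i$ in $Q_0$. Define
$$w_i=\frac{q_0D}{\max\{q_0D,\,c_i\}},\qquad B_{ij}=w_i\,\mathrm{sign}(E_{ij})\,\mathbf 1\big[|E_{ij}|\ge\lambda/D'\big].$$
Compute the matrix $W$ that agrees with $B$ on $(R\cap P)\times Q$ and is zero elsewhere.
3. Flag the points $s\in A$ with $|\langle W,Z_s\rangle|>L\sqrt M$. If at least $2M$ points are flagged, delete them from $A$.

The round is abandoned as soon as one of $R,Q,Q_0$ exceeds twice its expected size plus $L$, or $|R\cap P|>2r$, or $\|W\|_1>M$.

**Theorem 3.** Start from all points with $\|x_s\|_\infty^2\le L$. Run a number of rounds chosen uniformly from $\{0,\dots,kL^{16}-1\}$. The resulting set is admissible, and it is tame with probability at least $1-2/L^2$. The expected running time is $\tilde O(\mathcal T/\varepsilon^2)$.

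Two features of the round lead to this bound.

*Amortization.* With the correct parameters, an executed round removes $\Omega(\xi\varepsilon t)$ points in expectation and costs $\tilde O(\xi\mathcal T/\varepsilon^2)$. The cost bound per removed point is thus the same for every $\xi$.

*Independent realizations.* If one sparsification were reused, deletions could erase the sampled edges and leave the others intact. With a fresh realization in each round, the sample is always independent of the current graph.

### B. The Complete Estimator

We meet the promise $\|\mu_U\|^2\le\varepsilon$ by adding noise, which scales the mean down.

1. Let $T$ contain the coordinates whose sample median exceeds $1$ in magnitude. Let $\rho_0$ be the least power of two that is at least $2\sqrt{k/\varepsilon}$.
2. For $\rho=\rho_0,\rho_0/2,\dots,1$, run one *phase*. If fewer than $k^2$ coordinates lie outside $T$, add them all. Otherwise form the points
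$$\big(x_s+\sqrt{\rho^2-1}\,\zeta_s\big)/\rho,\qquad s=1,\dots,t,$$
with fresh $\zeta_s\sim\mathcal N(0,I)$, and restrict them to $U=T^c$. Apply the filter of Theorem 3 and then the cover procedure, and add the output to $T$.
3. Apply Fact 2 to the original points restricted to $T$. Set $\hat\mu$ to zero outside $T$.

**Remark 1.** If the matrix multiplication exponent equals $2$, then $e(\kappa)=1+2\kappa$ for all $\kappa\ge1/4$. For constant $\varepsilon$, the running time in that range is then $(tN)^{1+o(1)}$.

**Remark 2.** Theorem 1 does not settle the question of nearly linear time. With current multiplication bounds, a factor $k^{0.09}N^{o(1)}$ remains for $k\ge N^{1/3}$, and a larger one remains below. When $k$ is superpolylogarithmic but $N^{o(1)}$, the time $\tilde O(N^2/k^2)$ is $o(N^2)$ but not $N^{2-\Omega(1)}$. The powers of $L$ are large, and we make no claim of practical efficiency.

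## V. Related Works

Our result draws on robust sparse estimation, fast correlation detection and graph sparsification. We discuss these in turn.

*Robust sparse estimation.* The first efficient estimator used semidefinite programming [3]. The filter of [4] avoids it by scoring points against the largest covariance entries, and our score $\langle W,Z_s\rangle$ is a sparsified version of theirs. The closest work is [7], which also samples random pairs of coordinates to detect an excess of large correlations. Neighborhood exploration in the graph of large correlations is central to [8]. The sample sizes in the subquadratic algorithms of [7], [8] exceed $k^2$ by polynomial factors, and their running times multiply the leading power of $N$ by a growing function of $k$. For polylogarithmic $k$, they remain faster than ours, and [8] covers more distributions. Restarted truncated power iterations give quadratic time for uncorrupted sparse PCA [20].

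*Correlation detection.* Valiant [15] obtained subquadratic correlation detection by amplifying correlations and summing vectors in groups. Sums with random signs are also the basis of CountSketch [16], and our probes use this idea. Amplification needs a polynomial gap between the correlations of interest and the noise, which causes the sample loss in [7]. For isolated weak correlations, quadratic time is conjectured to be necessary in some regimes [17]. Our algorithm does not amplify and does not need to find isolated weak correlations.

*Graph sparsification.* Thresholding, magnitude-dependent sampling and independent realizations appear in [1], where they are applied to a covariance that has already been computed. Finding a dense subgraph in a vertex sample and then expanding it appears in sublinear planted clique algorithms [18]. There the background graph is random, whereas here an adversary shapes it. Bounds on the spectral norm through edge orientations go back at least to [19].

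## VI. Conclusion

We showed that robust sparse mean estimation can be done in truly subquadratic time from $\tilde O(k^2)$ samples for every polynomial sparsity below $N^{0.478}$. For $k\ge N^{1/3}$, the time is within a factor $k^{0.09}N^{o(1)}$ of the input size. The estimator never forms the covariance matrix and works with fresh sparsifications of its thresholded graph. It remains open to remove the last polynomial factor, to reach time $N^{2-\Omega(1)}$ at this sample size for all subpolynomial $k$, and to allow an unknown inlier covariance.

## Appendix A: Proof of Lemma 1

Property (R1) follows from the Gaussian tail bound and Bernstein's inequality, with a union bound over the coordinates with $|\mu_i|\le1$.

For (R3), apply Fact 1 with $\eta=C\varepsilon$ and $\beta=e^{-L}(N+1)^{-k^2L^{19}}$, and take a union bound over coordinate sets. The required sample size is $O(k^2L^{20}/\varepsilon^2)\le t$.

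For (R2), the left side is convex in $W$. It therefore suffices to treat the extreme points of the constraint set. These have entries in $\{0,\pm1\}$, at most $M$ of them nonzero. Fix such a matrix whose nonzero rows and columns index a part of $\mu$ of norm at most $1$. Writing $x_s=\mu+z_s$ gives
$$\langle W,Z_s\rangle=(z_s^\top Wz_s-\operatorname{tr}W)+z_s^\top(W+W^\top)\mu+\mu^\top W\mu .$$
The Frobenius norm of $W$ is at most $\sqrt M$. Hence each term has subexponential norm $O(\sqrt M)$, the first by the Hanson–Wright inequality. For some absolute constant $c$, it follows that $\mathbb E\exp(|\langle W,Z_s\rangle|/(c\sqrt M))\le2$.

By independence and Markov's inequality, (R2) fails for fixed $W$ and $S$ with probability at most
$$2^{|S|}\exp\big(-L(|S|+M)/(2c)\big).$$
There are at most $(3N^2)^M$ such matrices and at most $t^{|S|}$ sets of each size. Summing over them, and over $|S|$ and $M$, gives $e^{-\Omega(L)}$. ∎

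## Appendix B: Proof of Lemma 2

Here and below we use the following Chernoff bounds. Let $X$ be a sum of independent indicators with mean $a$. W.o.p., $a/2-L\le X\le2a+L$. Also w.o.p., $X>a/2$ if $a\ge L$, and $X<2b$ for any fixed $b\ge\max\{a,L/4\}$.

**Inclusions.** Since $g\le k^2/D^2$ and $\Delta\le D^2$, we have $g\Delta\le k^2\le N$. Let $i\in H(D,h)$. A probe contains a neighbor of $i$ with probability at least $1-e^{-g\Delta/N}\ge g\Delta/(2N)$. Fix all indices, and fix all signs except the one at such a position. At least one of the two remaining choices gives a hit. Hence $\varphi_D(i)\ge p$, so $H(D,h)\subseteq V(D,h)$.

A node in $V(D,h)$ has at least $L$ expected hits. A node outside $V(D,8h)$ has fewer than $(L+1)/8$. The Chernoff bounds give the other two inclusions.

**Dichotomy.** Split row $i$ of $E$ into three parts. The large entries have magnitude at least $\lambda/D'$, the small entries have magnitude below $\lambda/k$, and the rest are medium. A hit requires that the probe contain a large entry, or that the medium or the small part of $(Eu)_i$ have magnitude at least $\lambda/(2D)$. If $g=1$, only the first event can produce a hit.

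The first event has probability at most $g\deg_{D'}(i)/N$. Grouping the medium entries by magnitude shows that the medium part has second moment at most
$$\frac gN\sum_{D''>D'}\Big(\frac{2\lambda}{D''}\Big)^2\deg_{D''}(i).$$
If $g>1$, Hoeffding's inequality bounds the probability for the small part by $2\exp(-k^2/(8gD^2))\le2e^{-L/8}$. With Chebyshev's inequality for the medium part, we obtain
$$\frac Ng\,\varphi_D(i)\le\deg_{D'}(i)+16D^2\sum_{D''>D'}\frac{\deg_{D''}(i)}{D''^2}+2Ne^{-L/8}.$$

For $i\in V(D,8h)$, the left side is at least $\Delta/32$. The last term is below $\Delta/100$, because $\Delta\ge1/8$. If also $\deg_{D'}(i)<\Delta/100$, the middle term exceeds $\Delta/100$. The sum has at most $\ell$ terms, so some $D''>D'$ satisfies
$$\deg_{D''}(i)\ge \frac{D''^2}{1600\,\ell h}\ge\frac{D''^2}{Lh}.$$
The existence of $D''$ forces $D'=LD$. Thus $Lh\le8LD\le8D''$, and $(D'',Lh)$ is a class. ∎

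## Appendix C: Proof of Theorem 2

An $(a,b)$-*core* of a $0/1$ matrix is a nonempty submatrix whose row sums are all at least $a$ and whose column sums are all at least $b$.

**Lemma 3.** Let $D\ge2$ be a power of two. If a $0/1$ matrix $G$ has no $(a,D^2/a)$-core for any $a\in\{1,2,4,\dots,D^2\}$, then $\|G\|\le3D\log_2D$.

*Proof.* Fix $a$. Repeatedly delete a row with fewer than $a$ remaining ones, or a column with fewer than $D^2/a$ remaining ones. Since there is no core, every one is eventually deleted. Call it *$a$-horizontal* if it was deleted with a row.

No one is $1$-horizontal, and every one is $D^2$-horizontal. Group the ones by the least $a$ for which they are $a$-horizontal. The group of $a$ has row sums below $a$. Its members are not $(a/2)$-horizontal, so its column sums are below $2D^2/a$.

The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Each of the $2\log_2D$ groups therefore has norm at most $\sqrt2D$. ∎

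**Main statement.** Let $T_1$ be the set constructed before the final $k$ nodes are added. All claims below hold w.o.p.

*Size.* A node added in step 3 has degree at least $\Delta/4$. This is immediate if $\pi=1$, and it follows from the Chernoff bounds otherwise. Hence $T_1\subseteq\bigcup_DH(D,4D)$. Tameness gives $|T_1|\le4K\sum_DD\le8kK$, so $|T|\le9kK$.

*Time.* Step 1 tests $\tilde O(N/h)$ nodes. By Lemma 2 and tameness, $|P|\le8L^2Kh$, so $\tilde O(k)$ of the sampled nodes pass.

For a power of two $2\le h'\le h$, at most $2LKh'/h+L\le3LKh'/h$ seeds lie in $H(D,h')\setminus H(D,h'/2)$. Each has degree below $2D^2/h'$. Thus $|Y|\le6\ell LK\Delta$, and step 3 samples $\tilde O(k)$ nodes. By (2), the total cost is
$$\tilde O\Big(\max_h\mathrm{MM}(N/h,t,Nh/k^2)+\mathrm{MM}(k,t,N)\Big)=\tilde O(\mathcal T/\varepsilon^2).$$

*No core survives.* For $h=1$ all nodes are sampled, so $H(D,1)\subseteq T_1$. For $h>1$, the Chernoff bounds and Lemma 2 give two further properties:

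- Every node with at least $h$ neighbors in $H(D,h)\setminus H(D,1)$ lies in $Y$.
- Every node with at least $\Delta$ neighbors in $Y$ lies in $T_1$.

Suppose that the adjacency matrix of $G_D$ on $T_1^c$ has a $(D^2/h,h)$-core with $h\le D$. The rows of the core lie in $H(D,h)\setminus H(D,1)$, so $h>1$. By the first property, its columns lie in $Y$. By the second, its rows lie in $T_1$, which is a contradiction. Symmetry excludes $(h,D^2/h)$-cores as well. For $D\ge2$, Lemma 3 shows that this adjacency matrix has norm at most $3D\ell$.

*Quadratic form.* Since $H(1,1)\subseteq T_1$, all entries of $E$ on $T_1^c\times T_1^c$ have magnitude below $\lambda$. They therefore satisfy
$$|E_{ij}|\le\frac\lambda k+\sum_{D\ge2}\frac\lambda D\,\mathbf 1\big[|E_{ij}|\ge\lambda/D\big].$$
Let $v$ be a $k$-sparse unit vector supported on $T_1^c$. Since $\|v\|_1^2\le k$,
$$v^\top Ev\le\lambda(1+3\ell^2)\le\varepsilon,\qquad\text{and hence}\qquad\frac1t\sum_{s\in A}\langle v,x_s\rangle^2\le1+\varepsilon .$$

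*Mean.* By (R3) and $\|\mu\|\le\sqrt\varepsilon$, the inliers in $A$ contribute at least
$$(1-2\varepsilon)\big(1-\delta^2/\varepsilon-2\delta\sqrt\varepsilon\big)=1-O(\delta^2/\varepsilon)$$
to the last sum. The outliers thus contribute $O(\delta^2/\varepsilon)$. There are at most $\varepsilon t$ of them, so by Cauchy–Schwarz they contribute $O(\delta)$ to $\langle v,m\rangle$. By (R3), the inliers contribute $\langle v,\mu\rangle+O(\delta)$. Therefore
$$\|(m-\mu)_S\|=O(\delta)\quad\text{for every }S\subseteq T_1^c\text{ with }|S|\le k .$$

Let $S=\operatorname{supp}\mu\setminus T_1$, and let $J$ be the set added at the end. If $|J|<k$, then $T^c$ is empty. Otherwise $|S\setminus J|\le|J\setminus S|$, and $\mu$ vanishes on $J\setminus S$. By the choice of $J$,
$$\|\mu_{T^c}\|=\|\mu_{S\setminus J}\|\le\|m_{S\setminus J}\|+O(\delta)\le\|m_{J\setminus S}\|+O(\delta)=O(\delta).\qquad∎$$

## Appendix D: Proof of Theorem 3

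**Lemma 4.** Let $X=\sum_jb_ja_j$, where the $b_j$ are independent $\mathrm{Bernoulli}(q)$ variables and the $a_j$ are real numbers. If $q=1$ or $|\mathbb EX|\ge\max_j|a_j|$, then $|X|\ge|\mathbb EX|/2$ with probability at least $1/50$.

*Proof.* The cases $q=1$ and $\mathbb EX=0$ are trivial. Otherwise let $\nu=\mathbb EX$ and $\sigma^2=\operatorname{Var}X$. The centered summands are bounded by $|\nu|$, so $\mathbb E(X-\nu)^4\le3\sigma^4+\nu^2\sigma^2$. Thus
$$\mathbb EX^4\le8(\nu^4+3\sigma^4+\nu^2\sigma^2)\le24(\mathbb EX^2)^2 .$$
The Paley–Zygmund inequality gives $\Pr(X^2\ge\mathbb EX^2/4)\ge(3/4)^2/24>1/50$. ∎

**Admissibility.** The number $M$ is a positive integer, and a completed round has $\|W\|_\infty\le1$ and $\|W\|_1\le M$. If $M$ inliers were flagged, they would violate (R2). Every deletion therefore removes more outliers than inliers. So $A$ stays admissible, and at most $2\varepsilon t$ points are ever deleted.

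**Progress.** We claim that a round starting from a set that is not tame deletes at least $\xi_0\varepsilon t/L^5$ points in expectation.

*Step 1: many passing nodes have large degree.* Among the classes that violate Definition 4, fix one, $(D,h)$, with the largest $D$. Suppose that the round selects it. The probes and $Q_0$ are independent of $\xi$, $\gamma$ and the decision to execute the round, so we may condition on them first. They determine $P$ and the whole matrix $B$.

W.o.p., Lemma 2 holds, and every node $i$ satisfies
$$\frac{D\,\deg_{D'}(i)}{2\deg_{D'}(i)+D}\le w_i\deg_{D'}(i)\le4D.\tag{3}$$
Indeed, if $q_0=1$, the middle term equals $\min\{D,\deg_{D'}(i)\}$. Otherwise $q_0D=L$, and (3) follows from $q_0\deg_{D'}(i)/2-L\le c_i\le2q_0\deg_{D'}(i)+L$.

Call $i\in P$ *rich* if $\deg_{D'}(i)\ge\Delta/100$. By Lemma 2 and the maximality of $D$, at most $\ell LKh\le L^2Kh/4$ nodes of $P$ are not rich. More than $Kh$ nodes are rich. If $|H(D,h)|>Kh$, this holds because all nodes of $H(D,h)$ are rich. If $|V(D,h)|>L^2Kh$, it holds by subtraction. Hence $|P|>Kh$, and at least an $L^{-2}$-fraction of $P$ is rich. Since $\Delta\ge D/8$, (3) gives $w_i\deg_{D'}(i)\ge D/802$ for every rich node.

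*Step 2: the outliers have a large total score.* Let $F$ agree with $B/|P|$ on the rows in $P$ and be zero elsewhere. Put $f_s=\langle F,Z_s\rangle$. Then $\|F\|_\infty\le1/K$, $\|F\|_1\le4D$ and $|f_s|\le4DL$. Every product $F_{ij}E_{ij}$ is nonnegative, so
$$\frac1t\sum_{s\in A}f_s=\langle F,E\rangle\ge\frac1{L^2}\cdot\frac D{802}\cdot\frac{\lambda}{LD}\ge\frac{2\varepsilon}{L^6}.$$

We now bound the contribution of the inliers. The Frobenius norm of $F$ is at most $2\sqrt{k/K}=2L^{-8.5}$. By (R1), the average score over the whole clean sample has magnitude at most
$$2L^{-8.5}\|\mu\|^2+4kL/\sqrt t\le 2\varepsilon L^{-8.5}+4\varepsilon L^{-13}.$$
At most $2\varepsilon t$ clean points are absent from $A$. Apply (R2) to the matrix $KF$ with budget $4kK\le\varepsilon t$. It shows that their absolute scores sum to at most $3\varepsilon tL^{-7.5}$. The inliers in $A$ therefore contribute at most $\varepsilon tL^{-6}$, and
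$$\sum_{s\in A\text{ outlier}}f_s\ge\varepsilon tL^{-6}.\tag{4}$$

*Step 3: the correct scale.* There is a power of two $\xi\le1$ such that at least $\xi\varepsilon t$ outliers in $A$ have $f_s\ge1/(\xi L^7)$. Otherwise, grouping the scores dyadically would bound the sum in (4) by
$$\varepsilon tL^{-7}\big(1+2\log_2(8kL^8)\big)<\varepsilon tL^{-6}.$$
Since $f_s\le4DL$, this $\xi$ is at least $1/(DL^9)$. With the corresponding $r\ge L^8$, take the power of two $\gamma$ satisfying $r/2<\gamma|P|\le r$. It lies in $[1/N,\,r/(Kh)]$. Suppose that the round selects these values of $\xi$ and $\gamma$ and is executed.

*Step 4: sparsification preserves large scores.* Fix an outlier with $f_s\ge1/(\xi L^7)$. First sample the columns, and consider
$$X_s=\sum_{j\in Q}\sum_iF_{ij}(Z_s)_{ij}.$$
Each column contributes at most $L$ in magnitude. The mean of $X_s$ is $qf_s$, which is at least $L^3$ unless $q=1$. By Lemma 4, $|X_s|\ge q/(2\xi L^7)$ with probability at least $1/50$.

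Moreover, $q=1$ or $qD\ge L$. By (3) and the Chernoff bounds, w.o.p.,
$$\sum_{j\in Q}|B_{ij}|\le9qD\quad\text{for every }i.\tag{5}$$

Condition on a set $Q$ with both properties, and sample the rows. Each row contributes at most $9qDL$ in magnitude to $\langle W,Z_s\rangle$. The conditional mean of this score has magnitude
$$\gamma|P|\,|X_s|\ge qDL^{10}/4\ge9qDL .$$
By Lemma 4, with probability at least $1/50$,
$$|\langle W,Z_s\rangle|\ge qDL^{10}/8>\sqrt{18}\,qDL^{9.5}\ge L\sqrt M,$$
where the last step uses $\xi\le q$.

W.o.p., the sets $R,Q,Q_0$ obey their size limits and $|R\cap P|\le2r$. Then (5) gives $\|W\|_1\le M$, and the round is not abandoned. So the outlier is flagged in a completed round with probability at least $1/3000$.

*Step 5: counting.* The number of deleted points is at least the number of flagged points minus $2M$. Since $M\le18\xi k^2L^{27}$, its expectation is at least
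$$\xi\varepsilon t/3000-2M\ge\xi\varepsilon t/6000 .$$
Each of $D,h,\xi,\gamma$ is drawn from at most $L$ values. The round therefore selects the correct values and is executed with probability at least $L^{-4}\xi_0/\xi$. Multiplying the two bounds cancels $\xi$ and proves the claim.

**Stopping.** Consider a run of all $kL^{16}$ rounds. At most $2\varepsilon t$ points are deleted. By the claim, the expected number of rounds that start from a set that is not tame is at most $2L^5/\xi_0=2kL^{14}$. The stopping time is uniform and independent of the run. The returned set is thus tame with probability at least $1-2/L^2$.

**Time.** An executed round tests $\tilde O(\xi N/h)$ nodes, since $\gamma\le r/(Kh)\le\xi/h$. It has $|R\cap P|=\tilde O(\xi k)$. Since $1/D\le\xi L^9$, it also has $|Q|+|Q_0|=\tilde O(\xi N)$ and $tN/D=\tilde O(\xi tN)$.

One matrix product gives the entries of $E$ needed for $W$. A second product, of $W$ with the data restricted to $Q$, yields all the scores. By (1) and (2), the round costs
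$$\tilde O\big(\mathrm{MM}(\xi N/h,t,Nh/k^2)+\mathrm{MM}(\xi k,t,\xi N)\big)=\tilde O(\xi\mathcal T/\varepsilon^2).$$
Here the ranges of $\xi$ and $h$ exceed those in (1) only by powers of $L$. The round is executed with probability $\xi_0/\xi$, and there are at most $L^7/\xi_0$ rounds. The expected total cost is $\tilde O(\mathcal T/\varepsilon^2)$. ∎

## Appendix E: Proof of Theorem 1

**Correctness.** By Hoeffding's inequality, w.o.p. each coordinate has at most $t/4$ clean values above $\mu_i+1$ and at most $t/4$ below $\mu_i-1$. Every median of the corrupted sample is then within $1$ of $\mu_i$. The initial set therefore satisfies
$$T\subseteq\operatorname{supp}\mu,\qquad\|\mu_{T^c}\|\le2\sqrt k\le\rho_0\sqrt\varepsilon .$$

The data of phase $\rho$ are an $\varepsilon$-corruption of a sample from $\mathcal N(\mu/\rho,I)$. There are at most $L/100$ phases, and w.o.p. Lemma 1 holds in all of them. The lemma is uniform over $U$, so it applies to the data-dependent set $U=T^c$.

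Suppose that $\|\mu_{T^c}\|\le\rho\sqrt\varepsilon$ at the start of phase $\rho$. Either the phase empties $T^c$, or the standing assumption holds. In the second case, Theorems 2 and 3 show that the phase ends with
$$\|\mu_{T^c}\|\le\rho\,C_2\delta\le(\rho/2)\sqrt\varepsilon,$$
except with probability at most $3/L^2$. The second inequality holds because $\varepsilon$ is small.

By induction, after the phase $\rho=1$ we have $\|\mu_{T^c}\|\le C_2\delta$ and $|T|\le k^2L^{19}$. By (R3) and Fact 2, the last step estimates $\mu_T$ to error $O(\delta)$ in time $\tilde O(tN)$. Hence $\|\hat\mu-\mu\|=O(\delta)$ with probability at least $0.95$.

We stop the algorithm if it exceeds $100$ times the sum of the stated time bounds. By Markov's inequality, this adds at most $0.01$ to the failure probability. The worst-case time is then $\tilde O(\mathcal T/\varepsilon^2)$.

**Bound 1.** Substitute $\mathrm{MM}(a,b,c)=O(abc)$ in (1).

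**Bound 2.** Coppersmith [13] multiplies an $n\times n^{0.17}$ matrix by an $n^{0.17}\times n$ matrix in time $n^2\,\mathrm{polylog}\,n$. In the first product in (1), both outer dimensions are at least $N/k^2$. For $k\le N^{0.07}$ we have $k^2\le(N/k^2)^{0.17}$. Splitting into blocks bounds the first term of (1) by $\tilde O(N^2/k^2)$. The second term is $O(k^3N)=O(N^2/k^2)$.

**Bound 3.** Let $\omega(a,b,c)$ be the exponent of $\mathrm{MM}(N^a,N^b,N^c)$. This function is symmetric, monotone, homogeneous and convex [14]. Splitting into blocks gives $\omega(a+x,b,c)\le x+\omega(a,b,c)$. We use the bounds [12]
$$\omega(1,1,0.31)=2,\qquad\omega(1,1,\tfrac12)\le2.045,\qquad\omega(1,1,1)\le2.373 .$$

With $\xi=N^{-x}$ and $h=N^y$, the two terms of (1) have exponents
$$x+\omega(1-x-y,\,2\kappa,\,1+y-2\kappa)\qquad\text{and}\qquad x+\omega(\kappa-x,\,2\kappa,\,1-x),$$
where $x,y\in[0,\kappa]$. By convexity, their maxima occur at corners. For the first term, block splitting shows that the corners with $x=\kappa$ dominate. For the second, $x=\kappa$ gives $1+2\kappa\le\omega(\kappa,2\kappa,1)$. We may therefore take
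$$e(\kappa)=\max\big\{\kappa+\omega(1-\kappa,\,2\kappa,\,1-2\kappa),\ \ \omega(\kappa,\,2\kappa,\,1)\big\}.$$

The second entry is at most $1-2\kappa+2.045\cdot2\kappa=1+2.09\kappa$. The first entry is bounded as follows.

- If $\kappa\le0.11$, then $2\kappa\le0.31(1-2\kappa)$. The entry is at most $2\kappa+2(1-2\kappa)=2-2\kappa$.
- If $\kappa\le1/4$, splitting into cubes of side $N^{2\kappa}$ gives $2-2\kappa(3-2.373)\le2-1.25\kappa$.
- If $\kappa\ge1/3$, then $1-2\kappa\le(1-\kappa)/2$ and $2\kappa\ge1-\kappa$. The entry is at most $\kappa+(3\kappa-1)+2.045(1-\kappa)\le1+2.09\kappa$.

The function $e$ is convex, and both $e(1/4)$ and $e(1/3)$ are below $1.70$. This completes Table I.

If $\omega(1,1,1)=2$, then $\omega(a,b,c)=a+b+c-\min\{a,b,c\}$. Substituting this gives $e(\kappa)=1+2\kappa$ for $\kappa\ge1/4$, which proves Remark 1. ∎
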